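\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\Qb}{\tilde{Q}}
\newcommand{\Pb}{\tilde{P}}
\newcommand{\la}{\lambda}
\newcommand{\lab}{\tilde{\lambda}}
\newcommand{\phib}{\tilde{\phi}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{An Elementary Proof of the Purchase Timing Rule\\ for Options on a Defaultable Stock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leung and Ludkovski showed that when a buyer and the market disagree about the default intensity of a stock, a drift function of constant sign decides whether a European option should be bought at once or never. We give an elementary, self-contained proof of this theorem and of the accompanying formula for the delayed purchase premium, for bounded Borel local intensities and Borel payoffs of polynomial growth. The key observation is that the terminal stock price, viewed as a function of the date at which default risk is switched off, has finite variation. The ordinary chain rule and a Neumann series then replace the pricing PDE, its regularity theory, It\^o's formula and the change of measure. We also prove the companion theorem for stochastic volatility, with its sign corrected, for payoffs of polynomial growth whose price has continuous first derivatives in the state variables.
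\end{abstract}

{\bf Keywords}: optimal stopping, delayed purchase premium, default intensity, drift function

\section{Introduction}

An investor who disagrees with the market about default risk will also disagree with it about option prices. If she wants to own an option, she must decide whether to pay today's quote or wait for a better one. \cite{LL} formulated this choice as an optimal stopping problem. Let $\la$ and $\lab$ be the default intensities of the market and the buyer, and let $P(t,s)$ be the market price of a European option. Their main result, Theorem 3.2,\footnote{All numbers in references to that paper are those of arXiv:1008.3650.} concerns the \emph{drift function}
\begin{equation}\label{G}
G(t,s):=\bigl(\lab(t,s)-\la(t,s)\bigr)\Bigl(s\frac{\partial P}{\partial s}(t,s)+P(t,0)-P(t,s)\Bigr).
\end{equation}
It says that the option should be bought immediately if $G\ge0$ everywhere, and never if $G\le0$ everywhere.

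Their proof starts from the Feynman--Kac PDE for $P$, applies It\^o's formula with jumps, and computes the bracket of the price with the density between the two pricing measures. The shortest arguments we know avoid the bracket by writing the price dynamics directly under the investor's measure. They appear, for related selling problems, in \citet[Theorem 3.4]{LeungLiu} and \citet[Theorem 2.1]{LeungShirai}, and they belong to the martingale comparison method described by \cite{KR}. Each takes a few lines once two facts are granted: $P$ is smooth enough for It\^o's formula, and the resulting stochastic integrals have mean zero. Most of the work lies in these two facts. The first needs parabolic regularity theory. Moreover, the model only asks the intensities to be bounded, and then $P$ need not be a classical solution of the PDE (see Remark \ref{rem:rough}). The usual repair passes through Sobolev estimates and the It\^o--Krylov formula \citep{Krylov}.

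In this paper, we give a proof that needs neither fact. Fix the Brownian path, and ask what the stock would be worth at maturity if default risk were switched off at date $u$. As $u$ varies, this quantity grows at the rate of the intensity until default, and then drops to zero. It contains no Brownian fluctuation in $u$, so ordinary calculus applies to it. The growth produces the term $s\,\partial P/\partial s$ in \eqref{G}, and the drop produces $P(t,0)-P(t,s)$. One Neumann series then gives the price, its derivative, and every integrability bound we need.

The proof covers bounded Borel intensities and Borel payoffs of polynomial growth, and Remark \ref{rem:growth} weakens the growth condition to a moment condition. It uses no PDE, second derivative, stochastic integral or localization. The simplification concerns the argument as a whole: if the two facts above are simply assumed, the remaining It\^o calculation is shorter than our proof.

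Our tools have a long history. Interpolating between two dynamics through a switching date is the idea of the Alekseev--Gr\"obner formula; see \cite{Hudde} and \cite{DMS} for stochastic versions. It is also a pathwise relative of the concatenated measures of \citet[Section 2.2]{LL}. The series is the classical parametrix expansion for a perturbed drift; see \cite{Portenko}, \cite{BK} and, for bounded measurable drifts, \cite{TT}. The formula for the Black--Scholes delta is the standard likelihood-ratio weight \citep{Fournie}, which \cite{HTT} iterate in a similar expansion. What we add is the observation that, for a defaultable stock, the interpolation is an exercise in one-variable calculus and yields the timing theorem directly.

The paper proceeds as follows. Section \ref{sec:overview} recalls the buyer's problem. Section \ref{sec:default} contains the proof of the main theorem. Section \ref{sec:vol} treats stochastic volatility by a separate first-order argument, which assumes continuous first derivatives of the price in the state variables. Section \ref{sec:further} notes two further uses of the proof.

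\section{Problem Overview}\label{sec:overview}

We fix a maturity $T$, an interest rate $r\ge0$, and a filtration $(\F_u)$ satisfying the usual conditions. The option pays $F(S_T)$, where $S$ is the stock price. The market prices under a measure $Q$ and the buyer under a measure $\Qb$. Write $\E$ and $\Eb$ for the corresponding expectations when the state process $X$ starts from $x$ at time $t$. The two prices are
\[
P(t,x)=\E\{e^{-r(T-t)}F(S_T)\},\qquad \Pb(t,x)=\Eb\{e^{-r(T-t)}F(S_T)\}.
\]

Let $\setT_{t,T}$ be the set of stopping times with values in $[t,T]$. The buyer's minimal cost and her \emph{delayed purchase premium} are
\[
V(t,x):=\inf_{\tau\in\setT_{t,T}}\Eb\{e^{-r(\tau-t)}P(\tau,X_\tau)\},\qquad L(t,x):=P(t,x)-V(t,x).
\]
The choice $\tau=T$ is read as never buying. In both models below, the task is to prove that
\begin{equation}\label{drift}
\Eb\{e^{-r(\tau-t)}P(\tau,X_\tau)\}=P(t,x)+\Eb\int_t^\tau e^{-r(u-t)}G(u,X_u)\,du,\qquad \tau\in\setT_{t,T},
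\end{equation}
for the appropriate drift function $G$.

\begin{proposition}\label{prop:rule}
Suppose that \eqref{drift} holds. Then
\begin{equation}\label{premium}
L(t,x)=\sup_{\tau\in\setT_{t,T}}\Eb\Bigl\{-\int_t^\tau e^{-r(u-t)}G(u,X_u)\,du\Bigr\}.
\end{equation}
If $G\le0$, then $\tau^*=T$ is optimal and $L=P-\Pb\ge0$. If $G\ge0$, then $\tau^*=t$ is optimal and $L=0$.
\end{proposition}

\begin{proof}
Take the infimum in \eqref{drift}. If $G$ has constant sign, the integral is monotone in $\tau$. The left side of \eqref{drift} equals $P(t,x)$ at $\tau=t$ and $\Pb(t,x)$ at $\tau=T$.
\end{proof}

\section{Options on a Defaultable Stock}\label{sec:default}

Here $X=S$. Let $\la,\lab:[0,T]\times[0,\infty)\to[0,K]$ be Borel functions. Let $\gamma$ stand for either one, and $\E^\gamma$ for the corresponding expectation. Started from $S_t=s>0$, the stock price is
\begin{equation}\label{S}
S_u=s\,e^{r(u-t)+\int_t^u\gamma_v\,dv}\,\xi_{t,u}\,\1_{\{u<\zeta\}},\qquad
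\xi_{u,v}:=e^{\sigma(W_v-W_u)-\sigma^2(v-u)/2}.
\end{equation}
In this formula $\sigma>0$ is a constant, $W$ is an $(\F_u)$-Brownian motion, and $\gamma_u:=\gamma(u,S_u)\1_{\{u<\zeta\}}$. The default time $\zeta>t$ is a stopping time with intensity $\gamma_u$, which means that
\begin{equation}\label{intensity}
\E^\gamma\{H_\zeta\1_{\{\zeta\le T\}}\}=\E^\gamma\int_t^T H_u\gamma_u\,du\qquad\text{for bounded predictable }H.
\end{equation}
This is equation (22) of \cite{LL} in solved form, and it is all we use about the model. The state $0$ is absorbing, so $P(t,0)=\Pb(t,0)=e^{-r(T-t)}F(0)$.

The integrability of the payoff is left unspecified in that paper. We take $F$ to be Borel and bounded in absolute value by a multiple of $\psi(s):=1+s^m$, for some $m\ge1$.

\subsection{Switching Off the Default Risk}\label{sec:switch}

In this subsection and the next, $r=0$ and $F(0)=0$; we will see that this loses no generality. Let $\mathcal C$ be the space of Borel functions $f$ on $[0,\infty)$ with $f(0)=0$ and $\|f\|:=\sup|f|/\psi<\infty$. Define the default-free Black--Scholes price and a first-order operator by
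\[
B_hf(s):=\E\{f(s\xi_{0,h})\},\qquad Df(s):=sf'(s)-f(s),\qquad Df(0):=0,
\]
where $W$ is a standard Brownian motion in the first formula. For $f\in\mathcal C$ and $0<h\le T$, differentiating the lognormal density shows that $B_hf$ is $C^1$ on $(0,\infty)$, with
\begin{equation}\label{delta}
DB_hf(s)=\E\Bigl\{f(s\xi_{0,h})\Bigl(\frac{W_h}{\sigma h}-1\Bigr)\Bigr\}.
\end{equation}
Since $\psi(sz)\le\psi(s)\psi(z)$, the Cauchy--Schwarz inequality gives a constant $C=C(\sigma,m,T)$ such that
\begin{equation}\label{bound}
\|B_hf\|\le C\|f\|,\qquad \|DB_hf\|\le Ch^{-1/2}\|f\|.
\end{equation}
These bounds also hold with absolute values inside the expectations. Finally, $S_u\le se^{KT}\xi_{t,u}$, and the maximum of a Brownian motion has all exponential moments. Hence
\begin{equation}\label{moment}
\sup_{\tau\in\setT_{t,T}}\E^\gamma\{\psi(S_\tau)\}<\infty.
\end{equation}

\begin{proposition}\label{prop:switch}
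For $f\in\mathcal C$, $v\in[t,T]$ and $\tau\in\setT_{t,v}$,
\begin{equation}\label{switch}
\E^\gamma\{f(S_v)\}=\E^\gamma\{B_{v-\tau}f(S_\tau)\}+\E^\gamma\int_\tau^v\gamma_u\,DB_{v-u}f(S_u)\,du.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{delta}--\eqref{moment}, each term is the integral of $f$ against a signed measure on $(0,\infty)$ whose total variation integrates $\psi$. Such measures are determined by test functions, so we may take $f\in C^1_c(0,\infty)$.

If default risk is switched off at date $u$, the stock price at date $v$ is
\[
U_u:=S_u\,\xi_{u,v}=s\,\xi_{t,v}\;e^{\int_t^u\gamma_z\,dz}\,\1_{\{u<\zeta\}}.
\]
The Brownian factor on the right does not depend on $u$. Thus $dU_u=\gamma_uU_u\,du$ before default, and the ordinary chain rule gives, path by path,
\[
f(S_v)=f(S_\tau\xi_{\tau,v})+\int_\tau^v\gamma_u\,U_uf'(U_u)\,du-f(S_{\zeta-}\,\xi_{\zeta,v})\1_{\{\tau<\zeta\le v\}}.
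\]
Condition the three terms on $\F_\tau$, $\F_u$ and $\F_{\zeta\wedge v}$, respectively, using the strong Markov property of $W$. The first becomes $B_{v-\tau}f(S_\tau)$. The integrand in the second becomes $\gamma_uS_u(B_{v-u}f)'(S_u)$. By \eqref{intensity}, the third has mean
\[
\E^\gamma\{B_{v-\zeta}f(S_{\zeta-})\1_{\{\tau<\zeta\le v\}}\}=\E^\gamma\int_\tau^v\gamma_u\,B_{v-u}f(S_u)\,du.
\]
Combining the three gives \eqref{switch}.
\end{proof}

\subsection{A Candidate for the Market Price}\label{sec:candidate}

For a function $g$ of time and price, write $g_t:=g(t,\cdot)$ and $(\la g)_t:=\la(t,\cdot)g(t,\cdot)$.

\begin{proposition}\label{prop:series}
There is a Borel function $g$, with $g_t\in\mathcal C$ for $t<T$ and $\sup_{t<T}\sqrt{T-t}\,\|g_t\|<\infty$, such that
\begin{equation}\label{volterra}
g_t=DB_{T-t}F+\int_t^TDB_{v-t}(\la g)_v\,dv,\qquad t<T.
\end{equation}
For $t<T$, the function
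\begin{equation}\label{w}
w_t:=B_{T-t}F+\int_t^TB_{v-t}(\la g)_v\,dv
\end{equation}
is $C^1$ on $(0,\infty)$ and satisfies $Dw_t=g_t$.
\end{proposition}

\begin{proof}
Set $g^0_t:=DB_{T-t}F$ and $g^{n+1}_t:=\int_t^TDB_{v-t}(\la g^n)_v\,dv$. Induction with \eqref{bound} and Euler's beta integral gives
\[
\|g^n_t\|\le\|F\|\,\frac{K^n(C\sqrt\pi)^{n+1}}{\Gamma\bigl(\frac{n+1}2\bigr)}\,(T-t)^{(n-1)/2}.
\]
So $g:=\sum_{n\ge0}g^n$ converges, obeys the stated bound, and solves \eqref{volterra}. The integrand in \eqref{volterra} is at most a constant times $(v-t)^{-1/2}(T-v)^{-1/2}\psi$ in absolute value. This is integrable in $v$, locally uniformly in $s$, so we may differentiate \eqref{w} under the integral sign.
\end{proof}

\subsection{The Timing Rule}

\begin{theorem}\label{thm:main}
Let $r\ge0$, let $\la,\lab$ be bounded nonnegative Borel functions, and let $F$ be a Borel payoff of polynomial growth. Then $P(t,\cdot)$ is $C^1$ on $(0,\infty)$ for $t<T$. With $G$ given by \eqref{G} and $G(t,0):=0$, the identity \eqref{drift} and the premium formula \eqref{premium} hold. In particular:
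\begin{enumerate}
\item[(i)] If $G\le0$ on $[0,T)\times(0,\infty)$, never buying is optimal, and $L=P-\Pb\ge0$.
\item[(ii)] If $G\ge0$ on $[0,T)\times(0,\infty)$, buying immediately is optimal, and $L=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases $s=0$ and $t=T$ are trivial. Subtracting a constant from $F$ changes neither $G$ nor the validity of \eqref{drift}. Passing to the discounted stock $e^{-ru}S_u$ and the discounted price $e^{-ru}P(u,e^{ru}\,\cdot)$ gives a model of the same form, with zero interest rate and drift function $e^{-ru}G(u,e^{ru}\,\cdot)$. So assume $F(0)=0$ and $r=0$.

Fix $\tau\in\setT_{t,T}$. Apply \eqref{switch} to $F$ at date $T$. For each $v\in(t,T)$, apply it also to $(\la g)_v$ at date $v$ with the stopping time $\tau\wedge v$; on $\{\tau\ge v\}$ the first two terms of \eqref{switch} cancel. Integrate over $v$ and add the results. The terms evaluated at $\tau$ add up to \eqref{w}, with $w_T=F$, and the integrands add up to \eqref{volterra}. Therefore
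\begin{equation}\label{master}
\E^\gamma\Bigl\{F(S_T)+\int_\tau^T(\la g)(u,S_u)\,du\Bigr\}
=\E^\gamma\Bigl\{w(\tau,S_\tau)+\int_\tau^T(\gamma g)(u,S_u)\,du\Bigr\}.
\end{equation}
All terms are integrable, and Fubini's theorem applies, by \eqref{bound}, \eqref{moment} and the bound on $g$.

First take $\gamma=\la$ and $\tau=t$. The integrals cancel, so $w=P$. Hence $P(t,\cdot)$ is $C^1$, $g=DP$, and $G=(\lab-\la)g$. Now take $\gamma=\lab$. Then \eqref{master} reads
\[
\Eb\{P(\tau,S_\tau)\}=\Pb(t,s)-\Eb\int_\tau^TG(u,S_u)\,du.
\]
Subtracting the case $\tau=t$ gives \eqref{drift}, and Proposition \ref{prop:rule} completes the proof.
\end{proof}

The two remarks below keep the normalization $r=0$, $F(0)=0$.

\begin{remark}\label{rem:rough}
The theorem covers prices that do not solve the pricing PDE classically. Take $F(s)=s^2$, $m=2$ and $\la=1+\1_{\{s>1\}}$. Then $g^0_t(s)=s^2e^{\sigma^2(T-t)}$ is bounded in norm. Using \eqref{bound} in \eqref{volterra} shows first that $\|g_t\|$ is bounded, and then that $\|g_t-g_t^0\|=O(\sqrt{T-t})$. So $DP(t,1)>0$ for $t$ near $T$. The PDE is
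\[
\frac{\partial P}{\partial t}+\frac{\sigma^2s^2}2\frac{\partial^2P}{\partial s^2}=-\la\,DP,
\]
and its right side jumps at $s=1$. Thus $P$ is not a $C^{1,2}$ solution.
\end{remark}

\begin{remark}\label{rem:growth}
Polynomial growth can be weakened to the condition that, for some $p>1$, $B_T|F|^p(s)<\infty$ for all $s>0$. Put $\psi_u:=(B_{T-u}|F|^p)^{1/p}$, which is finite and continuous on $(0,\infty)$ for $u<T$. Measure each function attached to date $u$ against $\psi_u$ in place of $\psi$. The proof uses the weight only through its local boundedness before $T$, \eqref{bound} and \eqref{moment}.

H\"older's inequality and $B_{v-u}\psi_v^p=\psi_u^p$ give \eqref{bound} from date $v$ to date $u=v-h$. For \eqref{moment}, let $\bar S$ be the process \eqref{S} without the indicator. By Girsanov's theorem, $\bar S$ is a driftless geometric Brownian motion under an equivalent measure. The density and its reciprocal have all moments, because $\gamma$ is bounded. Under that measure $\psi_\tau(\bar S_\tau)^p$ has mean $\psi_t(s)^p$. H\"older's inequality now gives $\E^\gamma\{\psi_\tau(S_\tau)\}\le\E^\gamma\{\psi_\tau(\bar S_\tau)\}\le\text{const}\cdot\psi_t(s)$, uniformly in $\tau$.
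\end{remark}

\section{Options Under Stochastic Volatility}\label{sec:vol}

The companion result of \citet[Theorem 4.2]{LL} concerns a state $(S,Y)$ whose dynamics under $Q$ are
\begin{align*}
dS_u&=rS_u\,du+\sigma(Y_u)S_u\,dW_u,\\
dY_u&=\bigl[\beta(u,Y_u)-\hat\rho\,c(u,Y_u)\phi(u,S_u,Y_u)\bigr]du+c(u,Y_u)\,(\rho\,dW_u+\hat\rho\,d\hat W_u).
\end{align*}
Here $W,\hat W$ are independent Brownian motions, $|\rho|<1$ and $\hat\rho=\sqrt{1-\rho^2}$. The buyer replaces the risk premium $\phi$ by $\phib$, so the density of $\Qb$ with respect to $Q$ is the stochastic exponential of $-\int(\phib-\phi)\,d\hat W$. We keep the standing assumptions of that paper. What we use from them is that $\sigma$, $c\ge0$, $\phi$ and $\phib$ are bounded and continuous, $\beta$ is continuous with linear growth, and $(S,Y)$ is Markov under both measures.

The volatility factor may be degenerate, so the smoothing bound \eqref{bound} is not available. We therefore assume first derivatives of the price, where the original proof applies It\^o's formula to it. That first derivatives suffice for such calculations is known from \cite{GR}; the argument below is direct. Define
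\begin{equation}\label{Gvol}
G(t,s,y):=-\hat\rho\,c(t,y)\,\bigl(\phib-\phi\bigr)(t,s,y)\,\frac{\partial P}{\partial y}(t,s,y).
\end{equation}

\begin{theorem}\label{thm:vol}
In this model, let $F$ be Borel with polynomial growth, and suppose that $P$, $\partial P/\partial s$ and $\partial P/\partial y$ are continuous on $[0,T)\times(0,\infty)\times\R$. If $G\le0$ everywhere, never buying is optimal and $L=P-\Pb\ge0$. If $G\ge0$ everywhere, buying immediately is optimal and $L=0$.
\end{theorem}

\begin{proof}
Use the coordinates $X=(\log S,Y)$, and put $p(u,x):=e^{-ru}P(u,x)$. The drifts $a,\tilde a$ of $X$ under $Q,\Qb$ are continuous with linear growth, and $(\tilde a-a)\cdot\nabla p=e^{-ru}G$. Since $\sigma$ is bounded, $|P|\le\text{const}\cdot(1+s^m)$ for some $m$, and $\sup_u|p(u,X_u)|$ has all moments under both measures. The process $p(u,X_u)$ is continuous before $T$. It is also continuous at $T$, by martingale convergence under $Q$, because $S_T$ is $\F_{T-}$-measurable.

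Start $X$ from $x$ at time $u$, and let $h\downarrow0$. All estimates are uniform for $(u,x)$ in a compact subset of $[0,T)\times\R^2$. With $\Delta:=X_{u+h}-x$, write
\[
p(u+h,X_{u+h})=p(u+h,x)+\nabla p(u,x)\cdot\Delta+R.
\]
In $L^k(Q)$ we have $\|\Delta\|_k=O(\sqrt h)$ and $\|R\|_k=O(1)$ for each finite $k$. Given $\varepsilon>0$, continuity of $\nabla p$ provides $\delta>0$ such that $|R|\le\varepsilon|\Delta|$ on $\{|\Delta|\le\delta\}$ for small $h$. The complement has probability $O(h^4)$, so it contributes $O(h)$ to $\|R\|_2$. Hence $\|R\|_2=o(\sqrt h)$.

The density $Z$ of $\Qb$ over $[u,u+h]$ satisfies $\|Z-1\|_2=O(\sqrt h)$, since the risk premia are bounded. By Cauchy--Schwarz, $\Eb R-\E R=o(h)$. Also $\Eb\Delta-\E\Delta=h(\tilde a-a)(u,x)+o(h)$, and $\E\{p(u+h,X_{u+h})\}=p(u,x)$. Therefore
\begin{equation}\label{step}
\Eb\{p(u+h,X_{u+h})\}-p(u,x)=h\,e^{-ru}G(u,x)+o(h).
\end{equation}

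Now start at $(t,x)$ with $t<T$, and fix $\tau\in\setT_{t,T}$. For large $n$, let $\tau_n$ be the minimum of $\tau$, $T-1/n$ and the first time that $|X|\ge n$. By the Markov property, we may sum \eqref{step} over the grid points $t+ih<\tau_n$. Letting $h\downarrow0$ gives \eqref{drift} for $\tau_n$. Then let $n\to\infty$, using dominated convergence on the left and monotone convergence on the right. This proves \eqref{drift}, and Proposition \ref{prop:rule} applies.
\end{proof}

The arXiv statement of their Theorem 4.2 recommends immediate purchase when $(\phib-\phi)\,\partial P/\partial y\ge0$, and no purchase under the reverse inequality. By \eqref{Gvol}, these two conclusions must be interchanged. Our sign agrees with the drift function of \citet[Theorem 3.4]{LeungLiu}, and the following example confirms it.

\begin{example}
Take $r=\rho=\beta=\phi=0$, $c=\phib=1$, $\sigma(y)=2+\tanh y$ and $F(s)=s^2$. Then
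\[
P(t,s,y)=s^2\,\E\Bigl\{\exp\int_t^T\sigma^2(y+\hat W_u-\hat W_t)\,du\Bigr\}
\]
is increasing in $y$, so $(\phib-\phi)\,\partial P/\partial y\ge0$. Under $\Qb$, the argument of $\sigma$ is lowered by $u-t$, so $\Pb<P$ for $t<T$. Waiting until $T$ is therefore strictly cheaper than buying at once.
\end{example}

\section{Further Applications}\label{sec:further}

We return to the assumptions of Theorem \ref{thm:main}.

\subsection{Path-Dependent Views}
The proof of Proposition \ref{prop:switch} uses only that the intensity in \eqref{S}--\eqref{intensity} is a bounded, nonnegative, progressively measurable process, and the function $w$ depends on the market intensity alone. So \eqref{drift} remains true when the buyer's intensity is any such process, with $\lab_u$ in place of $\lab(u,S_u)$ in $G$. Her view of default risk may depend on the price history, or on any other information in the filtration.

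\subsection{Buying and Later Selling}
Suppose the investor buys at $\nu\in\setT_{t,T}$ and sells at a stopping time $\tau$ with $\nu\le\tau\le T$. Subtracting two instances of \eqref{drift} shows that her expected discounted profit is
\[
\Eb\int_\nu^\tau e^{-r(u-t)}G(u,S_u)\,du.
\]
This recovers the defaultable-stock formula of \citet[Section 5.2]{LL} for bounded Borel intensities and payoffs of polynomial growth.

\end{document}
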